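\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\newcommand{\J}{\mathcal J}
\newcommand{\E}{\mathbb E}
\newcommand{\nm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Proof of the Robustness of Derivative-free Methods
for the Linear Quadratic Regulator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Derivative-free methods learn a linear quadratic regulator (LQR) from
sampled costs alone. Li, Kounatidis, Jiang and Malikopoulos showed that
the one-point and two-point methods return an $\epsilon$-optimal policy
with probability at least $3/4$, even when every gradient estimate is
perturbed by an error of order $\sqrt\epsilon$. In this paper, we give a
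short proof of their theorem. The optimality gap is multiplied by a
deterministic weight and capped at one. Summing a one-step inequality for
this quantity bounds the probability of failure directly, with no
stopping time or maximal inequality. The stepsizes and the iteration
count are unchanged, and two of the original hypotheses are removed. The
required bounds on the gradient estimators are also proved.
\end{abstract}

\section{Introduction}

The linear quadratic regulator (LQR) is a standard test of what
reinforcement learning can guarantee in continuous control
\cite{recht}. Its cost is nonconvex in the feedback gain, yet policy
gradient methods converge globally \cite{fazel}. When the model is
unknown, the gradient can be estimated from costs observed at randomly
displaced gains. The sample complexity of such derivative-free methods,
with one or two rollouts per update, was bounded by Malik et al.\
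\cite{malik}. The main obstacle is that the cost is smooth only locally,
and a noisy update may leave the set of stabilizing gains.

Implementations add further errors, for instance by truncating the
rollouts. For gradient flows, the effect of errors was described through
input-to-state stability in \cite{sontag,cui}. For derivative-free
methods, Li, Kounatidis, Jiang and Malikopoulos \cite[Theorem~1]{li}
proved that perturbations of order $\sqrt\epsilon$ are compatible with
accuracy $\epsilon$. Their proof follows the scheme of \cite{malik}.
After a one-step estimate, it solves a recursion for the gap killed at
the exit time from a sublevel set. It then builds a stopped
supermartingale, controls the exit time by a maximal inequality, and
combines the two estimates. Later analyses with decreasing stepsizes give
stronger kinds of convergence, but they do not contain this theorem. The
high-probability bound in \cite[Corollary~3.2]{lixie} requires a bias of
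order $\epsilon$, and the almost sure convergence in \cite{song} requires
a bias that vanishes in expectation.

This paper gives a simpler proof of \cite[Theorem~1]{li}. There are two
contributions.
a) We replace the killed recursion, the stopped supermartingale and the
maximal inequality by one telescoping sum for $\min\{1,w_s\Delta_s\}$,
where $\Delta_s$ is the optimality gap and $w_s$ is an explicit weight.
Wherever the local estimates are unavailable, this quantity already
equals one and cannot increase.
b) We treat the smoothing bias and the perturbation as a single error and
absorb it by completing a square. This removes the auxiliary constant
$\theta_0$ of \cite{li}, together with the two hypotheses involving it.

The ingredients have precedents. Bounding exit probabilities by Lyapunov
functions goes back to Kushner \cite{kushner}. Our capped gap is an
explicit time-varying barrier certificate, and verifying such
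certificates by induction on time is known \cite{dp,mazouz}. Completing
the square is the usual treatment of biased stochastic gradients
\cite{stich}. For the estimators, we use the smoothing identity of
\cite{flaxman} and the idea of \cite{shamir} that concentration on the
sphere controls the two-point variance. As in \cite{akhavan}, we
implement that idea through a Poincar\'e inequality.

Section~II describes the problem and the algorithm. Section~III contains
the proof. Section~IV gives an example that clarifies the meaning of one
constant, and Section~V concludes.

\textbf{Notation:}
For matrices, $\ip{\cdot}{\cdot}$ and $\nm{\cdot}$ are the Frobenius
inner product and norm. For vectors, $\nm{\cdot}$ is the Euclidean norm.
The unit sphere of $\mathbb R^{m\times n}$ is $\mathcal S$, its uniform
distribution is ${\rm Unif}(\mathcal S)$, and $d=mn$.

\section{Problem Formulation}

In this section, we recall the setting of \cite{li}.

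\subsection{LQR Formulation}

The state $x_t\in\mathbb R^n$ and the input $u_t\in\mathbb R^m$ obey
\[
x_{t+1}=Ax_t+Bu_t,\qquad x_0\sim\mathcal D,
\]
and the stage cost is $x_t^\top Qx_t+u_t^\top Ru_t$. The following
assumptions are in force throughout.

\begin{assumption}
$Q\succeq0$, $R\succ0$, the pair $(A,B)$ is stabilizable, and the pair
$(A,Q^{1/2})$ is detectable.
\end{assumption}

\begin{assumption}
$\E[x_0]=0$, $\E[x_0x_0^\top]=I_n$, and $\nm{x_0}^2\le C_m$ almost
surely.
\end{assumption}

A stabilizing policy $u_t=-Kx_t$ has total cost
$\J(K;x_0)=x_0^\top P_Kx_0$, where $P_K\succeq0$ solves
\[
P_K=Q+K^\top RK+(A-BK)^\top P_K(A-BK).
\]
Its mean cost is $\J(K)=\E[\J(K;x_0)]={\rm Tr}(P_K)$. The function $\J$
is smooth on the open set of stabilizing gains, is $+\infty$ elsewhere,
and has a unique minimizer $K^*$. We write
\[
\Delta(K):=\J(K)-\J(K^*).
\]

\subsection{Perturbed Derivative-free Methods}

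Fix a smoothing radius $r>0$. For independent $x_0\sim\mathcal D$ and
$D\sim{\rm Unif}(\mathcal S)$, the one-point and two-point estimators
are, respectively,
\begin{align}
G(K)&=\frac dr\,\J(K+rD;x_0)\,D,\label{one}\\
G(K)&=\frac d{2r}\big[\J(K+rD;x_0)-\J(K-rD;x_0)\big]D.\label{two}
\end{align}
From a stabilizing $K_0\ne K^*$, the method iterates
\begin{equation}\label{alg}
K_{s+1}=K_s-\eta G(K_s)+\eta E_s,\qquad \nm{E_s}\le\delta,
\end{equation}
with stepsize $\eta>0$. Iteration $s$ draws a new pair $(x_0,D)$,
independent of the history $\mathcal F_s$ that produced $K_s$. The
perturbation $E_s$ may depend on both the history and the new pair. Put
$\Delta_s:=\Delta(K_s)$. If an update is undefined because a gain is not
stabilizing, all later gaps are set to $+\infty$.

\section{Main Results}

We begin with the constants and the estimators, and then prove the
convergence theorem.

\subsection{Supporting Lemmas}

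Let $\mathcal G^0:=\{K\mid\Delta(K)\le10\Delta_0\}$. The theorem of
\cite{li} is stated in terms of positive constants
$\rho_0,\lambda_0,\phi_0,\mu$ with the following meaning. If
$K\in\mathcal G^0$ and $\nm{K'-K}\le\rho_0$, then $K'$ is stabilizing
and, for $x_0$ in the support of $\mathcal D$,
\begin{align}
|\J(K';x_0)-\J(K;x_0)|&\le\lambda_0\nm{K'-K},\label{lip}\\
\nm{\nabla\J(K')-\nabla\J(K)}&\le\phi_0\nm{K'-K},\label{smooth}\\
\mu\Delta(K)&\le\nm{\nabla\J(K)}^2.\label{pl}
\end{align}
Explicit values are given in \cite{fazel,malik} for $Q\succ0$. Here the
constants are simply data of the statement, and any admissible values may
be used. In the one-point setting, we need (\ref{lip}) only for the mean
cost. In the two-point setting, $\lambda_0$ must cover the sampled costs,
as Section~IV shows.

Integrating (\ref{smooth}) along the segment from $K$ to $K'$ gives
\begin{equation}\label{desc}
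\Delta(K')\le\Delta(K)+\ip{\nabla\J(K)}{K'-K}
+\tfrac{\phi_0}2\nm{K'-K}^2 .
\end{equation}
For $K\ne K^*$ close enough to $K^*$, we may take
$K'=K-\nabla\J(K)/\phi_0$. With (\ref{pl}), this yields
$0\le(1-\mu/(2\phi_0))\Delta(K)$, and hence the familiar relation
\begin{equation}\label{muphi}
\mu\le2\phi_0 .
\end{equation}

We use the classical Poincar\'e inequality on the sphere
\cite[Sec.~4.8]{bgl} in the following form. If $d\ge3$ and
$h:\mathcal S\to\mathbb R$ is $L$-Lipschitz with $\E[h(D)]=0$, then
\begin{equation}\label{poin}
\E[h(D)^2]\le L^2/(d-1).
\end{equation}

To treat the two estimators together, set
\begin{equation}\label{gv}
\begin{aligned}
g&=20C_m\J(K_0)d/r, & v&=g^2 &&\text{for (\ref{one})},\\
g&=d\lambda_0, & v&=d\lambda_0^2 &&\text{for (\ref{two})}.
\end{aligned}
\end{equation}
The next lemma replaces the estimator bounds that \cite{li} quotes from
earlier work.

\begin{lemma}\label{lem:est}
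Let $\Delta(K)\le9\Delta_0$, $r\le\rho_0$ and $\phi_0r^2\le\Delta_0$. In
the one-point setting, let also $r\le10\J(K_0)/\lambda_0$. Then
\begin{enumerate}
\item[i)] $\nm{\E[G(K)]-\nabla\J(K)}\le\phi_0r$;
\item[ii)] $\nm{G(K)}\le g$ almost surely;
\item[iii)] $\E\nm{G(K)}^2\le3v$.
\end{enumerate}
\end{lemma}

\emph{Proof:}
i) Let $U$ be uniform on the unit ball. By the symmetry of $D$ and the
divergence theorem, both estimators have mean
\[
\tfrac dr\,\E[\J(K+rD)D]=\E[\nabla\J(K+rU)].
\]
Now apply (\ref{smooth}).

ii) For (\ref{two}), this is immediate from (\ref{lip}). For (\ref{one}),
use $x_0^\top Px_0\le C_m{\rm Tr}(P)$ for $P\succeq0$ and
$\J(K)\le10\J(K_0)$ to get
\[
0\le\J(K+rD;x_0)\le C_m(\J(K)+\lambda_0r)\le20C_m\J(K_0).
\]

iii) This follows from ii), except in the two-point setting with $d\ge4$.
In that case, fix $x_0$ and a unit matrix $N$ with
$\nabla\J(K)=\nm{\nabla\J(K)}N$. By (\ref{desc}), the half ball
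\[
\mathcal H:=\{Z\mid\nm Z\le1,\ \ip NZ\le0\}
\]
satisfies $K+r\mathcal H\subset\mathcal G^0$. As $\mathcal H$ is convex,
(\ref{lip}) shows that $F(Z):=\J(K+rZ;x_0)/r$ is $\lambda_0$-Lipschitz on
$\mathcal H$. The projection $\Pi(D):=D-\max\{\ip ND,0\}N$ is
nonexpansive and maps $\mathcal S$ into $\mathcal H$. Thus
\[
h(D):=\tfrac12\big[F(\Pi(D))-F(\Pi(-D))\big]
\]
is $\lambda_0$-Lipschitz, and it has mean zero because it is odd. The map
$\Pi$ fixes one of $\pm D$ and moves the other by $|\ip ND|\le1$. So
(\ref{lip}), applied at the projected point, gives
\[
\nm{G(K)}\le d\,|h(D)|+\tfrac12d\lambda_0|\ip ND| .
\]
By Minkowski's inequality, (\ref{poin}) and $\E[\ip ND^2]=1/d$,
\[
\E\nm{G(K)}^2\le
d\lambda_0^2\Big(\sqrt{\tfrac d{d-1}}+\tfrac12\Big)^2\le3d\lambda_0^2 .
\]
Averaging over $x_0$ finishes the proof.
$\hfill\square$

\subsection{Convergence Analysis}

Let $0<\epsilon\le120\Delta_0$. The upper bound only says that the
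iteration count below is nonnegative. The conditions on the parameters
are
\begin{equation}\label{par}
\begin{gathered}
\eta\le\min\Big\{\frac{\mu\epsilon}{480\phi_0v},\ \frac1{4\phi_0},\
\frac{\rho_0}{g+\delta}\Big\},\\
r\le\min\Big\{\frac1{4\phi_0}\sqrt{\frac{\mu\epsilon}{15}},\
\rho_0\Big\},\qquad
\delta\le\frac12\sqrt{\frac{\mu\epsilon}{30}},\\
r\le10\J(K_0)/\lambda_0\quad\text{in the one-point setting}.
\end{gathered}
\end{equation}
Define
\[
q:=1-\frac{\eta\mu}2,\qquad \kappa:=\frac{\eta\mu\epsilon}{60}.
\]
By (\ref{muphi}) and (\ref{par}), we have $3/4\le q<1$ and
$\phi_0r^2\le\epsilon/120\le\Delta_0$. In particular, $r$ meets the
requirements of Lemma~\ref{lem:est}.

\begin{lemma}\label{lem:step}
Under (\ref{par}), on the event $\{\Delta_s\le9\Delta_0\}$,
\[
\E[\Delta_{s+1}\mid\mathcal F_s]\le q\Delta_s+\kappa .
\]
\end{lemma}

\emph{Proof:}
Write $\nabla:=\nabla\J(K_s)$ and $G(K_s)-E_s=M+\xi$, where
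$\xi:=G(K_s)-\E[G(K_s)\mid\mathcal F_s]$. By Lemma~\ref{lem:est},
\[
\nm{M-\nabla}\le\phi_0r+\delta,\qquad
\E[\nm\xi^2\mid\mathcal F_s]\le3v,
\]
and the step has length at most $\eta(g+\delta)\le\rho_0$. We may
therefore use (\ref{desc}). Since
$\nm{M+\xi}^2\le4\nm M^2+\frac43\nm\xi^2$ and $\eta\phi_0\le1/4$,
\begin{align*}
&\Delta_{s+1}-\Delta_s\\
&\ \le-\eta\ip\nabla{M+\xi}+\tfrac\eta2\nm M^2
+\tfrac23\phi_0\eta^2\nm\xi^2\\
&\ =-\tfrac\eta2\nm\nabla^2+\tfrac\eta2\nm{M-\nabla}^2
-\eta\ip\nabla\xi+\tfrac23\phi_0\eta^2\nm\xi^2 .
\end{align*}
The term $\ip\nabla\xi$ has conditional mean zero. By (\ref{pl}) and
(\ref{par}),
\begin{align*}
\E[\Delta_{s+1}\mid\mathcal F_s]
&\le q\Delta_s+\eta\big(\phi_0^2r^2+\delta^2+2\phi_0\eta v\big)\\
&\le q\Delta_s+\eta\mu\epsilon
\big(\tfrac1{240}+\tfrac1{120}+\tfrac1{240}\big),
\end{align*}
and the last term equals $\kappa$.
$\hfill\square$

The convergence theorem now follows from a single sum.

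\begin{theorem}\label{thm}
Let $0<\epsilon\le120\Delta_0$ satisfy
$\epsilon\log(120\Delta_0/\epsilon)<12\Delta_0$. Run (\ref{alg}) with the
one-point estimator (\ref{one}) or the two-point estimator (\ref{two}),
under the conditions (\ref{par}), for
\[
T=\frac4{\eta\mu}\log\Big(\frac{120\Delta_0}\epsilon\Big)
\]
iterations, rounded down if this is not an integer. Then
$\J(K_T)-\J(K^*)<\epsilon$ with probability at least $3/4$.
\end{theorem}

\emph{Proof:}
For $0\le s\le T$, let
\[
w_s:=\frac1{9\Delta_0}+\frac{q^{T-s}}\epsilon,\qquad
V_s:=\min\{1,w_s\Delta_s\}.
\]
We claim that
\begin{equation}\label{key}
\E[V_{s+1}\mid\mathcal F_s]\le V_s+\kappa w_{s+1},\qquad 0\le s<T.
\end{equation}
If $V_s=1$, this holds because $V_{s+1}\le1$. If $V_s<1$, then
$V_s=w_s\Delta_s$ and $\Delta_s<9\Delta_0$. Lemma~\ref{lem:step} bounds
the left side by $w_{s+1}(q\Delta_s+\kappa)$, and the claim follows from
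$qw_{s+1}\le w_s$.

Since $\Delta_T\ge\epsilon$ forces $V_T=1$, taking expectations in
(\ref{key}) and summing gives
\begin{equation}\label{sum}
\begin{aligned}
\mathbb P(\Delta_T\ge\epsilon)\le\E[V_T]
&\le w_0\Delta_0+\kappa\sum_{s=1}^Tw_s\\
&\le\frac{\Delta_0+\kappa T}{9\Delta_0}+\frac{q^T\Delta_0}\epsilon
+\frac\kappa{(1-q)\epsilon}.
\end{aligned}
\end{equation}
With $\ell:=\log(120\Delta_0/\epsilon)\ge0$, we have
\[
\kappa T\le\frac{\epsilon\ell}{15}<\frac45\Delta_0,\qquad
q^T\le\frac43q^{T+1}\le\frac43e^{-2\ell}\le\frac\epsilon{90\Delta_0}.
\]
Hence (\ref{sum}) is at most $\frac15+\frac1{90}+\frac1{30}<\frac14$.
$\hfill\square$

\begin{remark}
Substituting the two rows of (\ref{gv}) into (\ref{par}) gives exactly
the stepsize conditions in parts i) and ii) of \cite[Theorem~1]{li},
where $T$ is denoted by $T_s$. The conditions on $r$ and $\delta$ are
also the same, except that \cite{li} further requires
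\[
r\le\frac{\mu\theta_0}{16\phi_0}\sqrt{\frac\epsilon{15}},\qquad
\delta\le\frac{\mu\theta_0}{16}\sqrt{\frac\epsilon{15}},
\]
with $\theta_0=\min\{1/(2\phi_0),\rho_0/\lambda_0\}$. Theorem~\ref{thm}
therefore contains both parts of that result.
\end{remark}

\begin{remark}
The proof uses nothing about the update when $\Delta_s\ge9\Delta_0$. It
thus applies unchanged if such a run is aborted and its later gaps are
set to $+\infty$. Since $\mathbb P(V_T=1)\le\E[V_T]$, the event of
success may be taken to include $K_0,\dots,K_T\in\mathcal G^0$. Stability
of all the iterates needs no separate argument.
\end{remark}

\section{An Illustrative Example}

In \cite{li}, $\lambda_0$ is introduced as a Lipschitz constant of the
mean cost. It is then applied to sampled costs, through the two-point
bound $\nm{G(K)}\le d\lambda_0$. The following example shows that the
latter reading, which we adopted in (\ref{lip}), is needed for the
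two-point statement to be true.

Take $m=n=1$, $A=0$ and $B=Q=R=1$. For $C_m\ge1$, let $x_0$ equal each of
$\pm\sqrt{C_m}$ with probability $1/(2C_m)$, and zero otherwise.
Assumptions~1 and~2 hold, and
\[
\J(K)=\frac{1+K^2}{1-K^2},\qquad |K|<1,
\]
does not depend on $C_m$. Let $K_0=1/2$, so that $\Delta_0=2/3$, and take
$\epsilon=1/3$ and $E_s=0$. If $\lambda_0$ referred only to the mean
cost, the two-point parameters $\eta,r,T$ could be fixed independently of
$C_m$. With probability $(1-1/C_m)^T$, every sampled initial state is
zero, and then $\Delta_T=\Delta_0>\epsilon$. This probability tends to
one as $C_m\to\infty$.

Nothing established in \cite{li} is lost by this reading. Section~III-B
uses $\lambda_0$ only through the bound $g$ on the estimator and the
bound $3v$ on its variance. It therefore applies to every $\lambda_0$ for
which the bounds $g$ and $v$ used in \cite{li} are valid.

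\section{Conclusion}

We gave a short proof that perturbed one-point and two-point methods find
a near-optimal LQR policy under the parameter choices of \cite{li}, with
two hypotheses removed. Completing a square gives the expected decrease
of the gap on a sublevel set. Weighting the gap and capping it at one
turns this local estimate into an inequality valid everywhere, whose sum
controls both stability and final accuracy.

\end{document}
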